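# Parity Meets Noisy Records: The Exponential Cost of Fairness Criteria under Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are trained on records with erroneous labels and features, yet they are expected to be fair on the true population. We determine how much data any algorithm needs to achieve this. We consider logistic qualification profiles, arbitrary feature distributions, and concurrent labeling and measurement errors of known form. A utility-maximizing rule can be learned from polynomially many records. In contrast, measurement errors make every nontrivial parity criterion require exponentially many. Suppose that $d$ categorical attributes are recorded through any invertible error matrix $Q$. At small inverse-polynomial tolerance, the sample complexity of Demographic Parity, True/False Positive Rate Parity and Equalized Odds is then $\Lambda(Q)^{d+o(d)}$, for an explicit constant $\Lambda(Q)$. For missing values, no fair algorithm has a better exponent than one that discards all incomplete records. For Gaussian errors of variance $\sigma^2$, the cost at tolerance $\varepsilon$ is $\exp(\Theta(\sigma^2/\varepsilon^2))$, even with a single feature. Correcting the labels does not remove these costs, but polynomially many correctly measured, unlabeled records do.

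## 1 Introduction

Group fairness criteria ask a decision rule to equalize a statistic, such as the selection rate or the true positive rate, between demographic groups. The statistic is computed from historical data, in which qualifications may have been misjudged and features misrecorded.

Liao and Naghizadeh (2023) studied a firm that imposes such a criterion on biased data as if the data were correct. They found that several criteria survive labeling errors, and that Demographic Parity survives both types they consider. Under feature measurement errors, all of the criteria they analyze fail in general. This leaves a basic question open. Does the failure come from ignoring the errors, so that a better algorithm or a better criterion would repair it at modest cost?

*We show that it does not. Even when the error process is known and can be inverted, measurement errors make parity exponentially more expensive to learn than utility.* The best unconstrained rule depends only on the coefficients of the qualification profile. A fair rule also depends on how many members of each group lie on either side of a threshold, and measurement errors hide this number almost perfectly.

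**Overview of findings and contributions.**

*(1) Utility is cheap.* Polynomially many records suffice for a near-optimal unconstrained rule, with both kinds of error present (Lemma 1).

*(2) Every nontrivial parity criterion is expensive.* The lower bounds apply to all algorithms, including those that output randomized rules, and to criteria yet to be proposed. They hold for every attribute-wise error process that can confuse two values (Theorem 1 and Corollary 1).

*(3) The cost can be determined.* For categorical attributes we find the exact exponential rate, which is the same for all Lipschitz criteria (Theorem 1). For Gaussian errors we find the exponent up to a constant factor (Theorem 2). One algorithm attains both bounds (Proposition 1).

*(4) Guidelines for data collection.* The lower bounds hold with perfect labels and a perfectly measured advantaged group. Correctly measured features remove the exponential cost, even without labels (Corollary 2).

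**Related work.** With correct data, fairness constraints can be learned with polynomial sample overhead (Woodworth et al. 2017; Agarwal et al. 2018; Zeng, Cheng, and Dobriban 2024). Wang, Liu, and Levy (2021) correct fairness constraints for label noise. Blum and Stangl (2020) and Sharma and Deshpande (2024) show that such constraints can undo label bias. Konstantinov and Lampert (2022) prove impossibility results for adversarial corruption, where distinct populations produce identical data. In our setting the population is identifiable, and the obstacle is the sample size. Khani and Liang (2020) study the disparities that feature noise creates in linear regression.

Without fairness, logistic regression under Gaussian measurement error has long been known to admit parametric rates (Stefanski and Carroll 1987; Huang and Wang 2001). Ray Choudhury et al. (2026) study it with missing covariates. Lemma 1 is a finite-sample statement of this kind and serves as our baseline. *Learning with Erasures* (2026) shows that missing values can make margin halfspaces exponentially hard to learn. That hardness concerns accuracy, which is easy in our model.

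Our techniques are closest to those of deconvolution (Carroll and Hall 1988; Fan 1991), population recovery (De, O'Donnell, and Servedio 2017; Polyanskiy, Suresh, and Wu 2017), and the duality between linear estimators and two-point lower bounds (Donoho and Liu 1991). In particular, logarithmic rates for Gaussian deconvolution are classical. They do not by themselves limit a fair learner, which also sees labels and may choose a rule whose statistics are easy to estimate. Our lower bounds close both routes. To our knowledge, the separation between parity and utility and the exact rate $\Lambda(Q)$ are new.

## 2 Problem Setting

**The agents.** An agent has a group $G\in\{a,b\}$, a feature vector $X$ and a qualification state $Y\in\{0,1\}$. The vector $X$ consists of $d$ attributes, either numerical or categorical with one-hot encoding. Write $n_g=\mathbb P(G=g)$ and $\alpha_g=\mathbb P(Y=1\mid G=g)$. The qualification profile is $\gamma_g(x)=\mathbb P(Y=1\mid X=x,G=g)$. Let $s(t)=1/(1+e^{-t})$.

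**Assumption 1.** The profiles are $\gamma_g(x)=s(w_g\cdot x+w_{g0})$, with $\|w_g\|\le1$ and $|w_{g0}|\le R$. Also, $\mathbb E[\|X\|^2\mid G=g]\le R^2$ and $n_g,\alpha_g\in[\kappa,1-\kappa]$.

Here $R\ge1$, and $\kappa>0$ is a sufficiently small constant. The feature distributions are otherwise arbitrary.

**The firm.** A rule accepts an agent of group $g$ with true features $x$ with probability $\pi_g(x)$. Accepting a qualified agent earns $1-q$ and accepting an unqualified one costs $q$, for a fixed $q\in(0,1)$. The *summary* of the rule on group $g$ is
$$z_g=(\alpha_g,p_g,U_g),\qquad p_g=\mathbb E[\pi_g(X)\mid g],\qquad U_g=\mathbb E[\pi_g(X)(\gamma_g(X)-q)\mid g].$$
It determines the confusion matrix, since the mass of true positives is $U_g+qp_g$. The firm's utility is $n_aU_a+n_bU_b$. The Maximum Utility (MU) rule accepts when $\gamma_g(x)>q$.

A *parity criterion* $\mathtt f$ requires $\mathcal C(z_a)=\mathcal C(z_b)$ for each statistic $\mathcal C$ in a finite list. A rule is *$\tau$-fair* if all these statistics are defined and differ between the groups by at most $\tau$. The main examples are:

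- Demographic Parity (DP), with $\mathcal C=p$.
- True Positive Rate Parity (TPR), with $\mathcal C=(U+qp)/\alpha$.
- False Positive Rate Parity (FPR), with $\mathcal C=(p-U-qp)/(1-\alpha)$.
- Equalized Odds (EO), which requires both TPR and FPR.

Apart from boundary cases, the summaries of MU rules form the open convex set
$$\mathcal O=\{(\alpha,p,U):\ 0<U<(1-q)p,\ \ 0<\alpha-U-qp<q(1-p)\}.$$
We assume that all statistics are defined on $\mathcal O$. A criterion is *nontrivial* if one of them is continuously differentiable on $\mathcal O$ and is not a function of $\alpha$ alone there. It has *type I* if this statistic has $\partial_p\mathcal C\ne0$ somewhere in $\mathcal O$, and *type II* otherwise. It is *Lipschitz* if all its statistics are Lipschitz on the summaries with $\alpha\in[\kappa,1-\kappa]$.

DP, TPR, FPR and EO are Lipschitz and of type I. Predictive parity has type I, and equality of group utilities has type II.

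**Dataset biases.** The firm observes independent records $(\hat X,\hat Y,G)$. They contain two kinds of error, which are independent given $(X,Y,G)$.

*1. Labeling biases.* In group $g$, label $y$ is flipped with a known probability $\beta_g^y$, where $\beta_g^0+\beta_g^1\le1-\kappa$.

*2. Feature measurement errors.* The record $\hat X$ is drawn from a known distribution that depends on $(X,G)$. The upper bounds require that this process can be inverted on average.

**Assumption 2.** There are $\sigma\ge0$, $\Gamma\in[1,\infty]$ and known functions $e_g(\xi,\hat x)$ such that, for all real vectors $\xi$ and all $x$,
$$\mathbb E[e_g(\xi,\hat X)\mid x,g]=e^{i\xi\cdot x},\qquad \mathbb E[|e_g(\xi,\hat X)|^2\mid x,g]\le\min\{e^{\sigma^2\|\xi\|^2},\Gamma\}.$$

For additive noise, take $e^{i\xi\cdot\hat x}$ divided by the characteristic function of the noise. This verifies the assumption for Gaussian noise with any known mean and covariance at most $\sigma^2I$. It also does so for independent Laplace noise of variance $\sigma^2$.

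For categorical attributes with values in a finite set $\mathcal A$, each value $x$ is independently recorded as a symbol $o$ with probability $Q(x,o)$. The symbols may include "missing", and symbols that never occur are dropped. We call the finite matrix $Q$ *invertible* if its rows are linearly independent. Define
$$\Lambda(Q)=\sup_{f:\mathcal A\to\mathbb C,\ |f|\equiv1}\ \ \min_{\hat f:\ Q\hat f=f}\ \ \max_{x\in\mathcal A}\ \sum_oQ(x,o)\,|\hat f(o)|^2. \tag{1}$$
This is the worst-case second moment needed to estimate a phase $f(x)$ without bias from one recorded symbol. Appendix B.4 shows that Assumption 2 then holds with a constant $\sigma$ and $\Gamma=\Lambda(Q)^d$. It also shows that $\Lambda(Q)>1$ unless the recorded symbol always determines the true value.

**Sample complexity.** An algorithm outputs a rule or reports that the criterion is infeasible. It *succeeds* if both of the following hold.

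- Any rule it outputs is $\tau$-fair on the true population.
- If exactly fair rules exist, it outputs a rule whose utility is at most $\varepsilon$ below their supremum.

Let $N^{\mathtt f}(\varepsilon,\tau)$ be the least number of records with which some algorithm succeeds with probability at least $2/3$ on every population satisfying Assumption 1. We take $\varepsilon,\tau\in(0,1/2]$ and write $N^{\mathtt f}(\varepsilon)=N^{\mathtt f}(\varepsilon,\varepsilon)$. Define $N^{\mathtt{MU}}(\varepsilon)$ in the same way with no constraint. Constants $c,C>0$ may depend on $q$, $\kappa$, $\mathtt f$ and $Q$.

## 3 Analytical Results

We start with the unconstrained firm. Proofs are deferred to Appendix B.

**Lemma 1 (Learning the MU rule).** Under Assumptions 1 and 2, $\mathrm{poly}(d,R,1/\varepsilon)\,e^{C\sigma^2}$ records suffice to find, with probability at least $0.9$, logistic profiles with $\mathbb E[|\hat\gamma_g(X)-\gamma_g(X)|\mid g]\le\varepsilon$ in both groups. The same bound holds for $N^{\mathtt{MU}}(\varepsilon)$.

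By Jensen's inequality, these profiles are also calibrated within each group up to mean absolute error $\varepsilon$. Group calibration is therefore cheap as well.

To attain parity, the firm adds a small random offset to each agent's estimated score. The characteristic function of the offset has bounded support. As a result, the distribution of the randomized score can be estimated without bias from erroneous records.

**Proposition 1 (Learning a fair rule).** Under Assumptions 1 and 2, for $\mathtt f\in\{\mathtt{DP},\mathtt{TPR},\mathtt{FPR},\mathtt{EO}\}$,
$$N^{\mathtt f}(\varepsilon,\tau)\le \mathrm{poly}(d,R,1/\varepsilon)\;e^{C\sigma^2}\;\tau^{-2}\,\min\{e^{C\sigma^2/\varepsilon^2},\Gamma\}.$$
For $\tau=\varepsilon$, the bound holds for every Lipschitz criterion. The guarantee that the output is $\tau$-fair does not require the profiles to be logistic.

### 3.1 Impacts of Labeling Biases

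With correctly measured features we have $\sigma=0$ and $\Gamma=1$. Labeling biases of known rate therefore leave every Lipschitz criterion, including EO, polynomially learnable.

Part of the guarantee survives unknown rates. Run the algorithm as if the recorded labels were correct, assuming that their base rates lie in $[\kappa,1-\kappa]$. Its output is $\tau$-fair for the true features and the recorded labels. The invariances found by Liao and Naghizadeh (2023) then apply. DP holds on the true population under any flips, TPR holds when only qualified agents are mislabeled, and FPR holds when only unqualified agents are. Their robustness results thus extend to concurrent measurement errors, at the sample cost of Proposition 1.

### 3.2 Impacts of Feature Measurement Errors

Our main result shows that this cost is unavoidable.

**Theorem 1 (Categorical attributes).** Let the $d$ attributes of group $b$ be recorded through an invertible matrix $Q$ with $\Lambda=\Lambda(Q)>1$. Let those of group $a$ be recorded exactly or through $Q$. Allow any admissible flip rates, including zero, and take $R=\sqrt d$. Let $\mathtt f$ be any nontrivial parity criterion.

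(i) $N^{\mathtt{MU}}(\varepsilon)\le\mathrm{poly}(d,1/\varepsilon)$.

(ii) Once $\min\{d,\varepsilon^{-2}\}$ exceeds a constant, $N^{\mathtt f}(\varepsilon)\ge\exp(c\min\{d,\varepsilon^{-2}\})$. If $\mathtt f$ is Lipschitz, then $N^{\mathtt f}(\varepsilon)\le\mathrm{poly}(d,1/\varepsilon)\exp(C\min\{d,\varepsilon^{-2}\})$.

(iii) If $d\to\infty$ and $\varepsilon=o(d^{-1/2})$, then $N^{\mathtt f}(\varepsilon)\ge\Lambda^{d-o(d)}$. If also $\mathtt f$ is Lipschitz and $\log(1/\varepsilon)=o(d)$, then
$$N^{\mathtt f}(\varepsilon)=\Lambda^{d+o(d)}.$$

(iv) For type I criteria, the lower bound in (ii) holds even when $\tau$ is a small constant. The lower bound in (iii) holds whenever $\tau\to0$.

Part (iv) shows that the hardness does not come from demanding very precise parity. With too few records, an algorithm that is near-optimal when the groups are identical must be unfair by a constant margin on some other population.

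**Corollary 1.**

(i) If each attribute is missing with probability $r\in(0,1)$, then $\Lambda=1/(1-r)$. In the regime of Theorem 1(iii), keeping only complete records attains the optimal exponent.

(ii) If binary attributes are flipped with probability $r\in(0,1/2)$, then $\Lambda=(1-2r)^{-2}$.

(iii) Let the numerical attributes of group $b$ be corrupted independently by any fixed process under which two values have output distributions that are not mutually singular. Then the lower bound in Theorem 1(ii) holds, with $R=C\sqrt d$ and constants depending on the process.

With Gaussian errors, a single feature is enough.

**Theorem 2 (Gaussian errors).** Let the features of group $b$ carry additive $\mathcal N(0,\sigma^2I)$ noise with $\sigma>0$. Let those of group $a$ carry the same noise or none. Let $\mathtt f$ be nontrivial, $d\ge1$, $R\ge C$ and $\varepsilon\le\varepsilon_0(\sigma)$. Then
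$$N^{\mathtt{MU}}(\varepsilon)\le\mathrm{poly}(d,R,1/\varepsilon)\,e^{C\sigma^2},\qquad N^{\mathtt f}(\varepsilon)\ge e^{c\sigma^2/\varepsilon^2}.$$
If $\mathtt f$ is Lipschitz, then $N^{\mathtt f}(\varepsilon)\le\mathrm{poly}(d,R,1/\varepsilon)\,e^{C\sigma^2/\varepsilon^2}$. For type I criteria, the lower bound holds with a constant $\tau$.

Moreover, fix $k\ge0$ and $d=1$. Restrict to feature densities whose derivatives of order at most $k$ are bounded by a suitable constant depending on $k$ and $\sigma$. For small $\varepsilon$, at least $\exp(c\sigma^2\varepsilon^{-2/(k+2)})$ records are still needed.

The hard populations in Theorem 2 have one feature, smooth densities and a strictly increasing likelihood ratio, as in the model of Liao and Naghizadeh (2023).

### 3.3 Guidelines for Data Collection

The lower bounds hold with correct labels, so relabeling cannot remove them. Remeasuring can.

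**Corollary 2.** Suppose that Assumption 1 holds and that the firm can also sample correct, unlabeled pairs $(X,G)$. Suppose that $\hat X$ yields an unbiased estimate of $X$ with second moment at most $R'^2$ in each group. Then $\mathrm{poly}(d,R,R',1/\varepsilon)$ samples of each kind suffice for every Lipschitz criterion with $\tau=\varepsilon$.

This covers every invertible $Q$. It also covers additive mean-zero noise of bounded variance and unknown distribution. The proof uses the known fact that the logistic loss depends on the labels only through a first moment (Patrini et al. 2016). Clean unlabeled data play a similar role in *Learning with Erasures* (2026).

## 4 Conclusion

Labeling errors of known rate have a polynomial effect on the cost of fair learning. Measurement errors leave utility and calibration polynomially learnable, but make every nontrivial parity criterion exponentially expensive. For categorical attributes, the exponential rate at small tolerance is determined by the recording process alone. A firm with mismeasured features therefore cannot avoid the cost by switching to another parity criterion. It can avoid it by measuring a polynomial number of agents correctly.

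## Appendix A: Discussion, Limitations, and Future Work

Our measurement errors are random recording errors, which include known systematic shifts. Liao and Naghizadeh (2023) describe such errors through their effect on likelihood ratios. As in their work, the rule is learned from biased data and evaluated on the true features.

The upper bounds require a known error process, and their utility guarantees require logistic profiles with bounded weights. The lower bounds only become stronger when these assumptions are dropped.

All bounds are worst-case, and we report no experiments. The hardest populations place many agents near the break-even threshold. The last part of Theorem 2 shows that an exponential gap persists for bounded smooth densities, but we have not matched that exponent. The constants in the exponents of Theorem 1(ii) and Theorem 2 also remain open.

## Appendix B: Proofs

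Within a group, let $Y^\#=(\hat Y-\beta^0)/(1-\beta^0-\beta^1)$, as in Natarajan et al. (2013). Then $\mathbb E[Y^\#\mid X,\hat X,Y]=Y$ and $|Y^\#|,|1-Y^\#|\le1/\kappa$.

We repeatedly use the probability density
$$K(u)=\frac{3}{2\pi}\Big(\frac{\sin u}{u}\Big)^4=K(0)\,\mathbb E\,e^{i\Xi u},$$
where $\Xi\in[-4,4]$ is a sum of four independent uniform variables on $[-1,1]$. This density has a finite second moment. Its characteristic function $\hat K$ is real and vanishes outside $[-4,4]$.

### B.1 Proof of Lemma 1

We use exponential weights, as in Huang and Wang (2001), and a gradient analysis in the style of Kakade et al. (2011). Fix a group. Write $\bar x=(x,1)$ and $\Theta=\{(w,w_0):\|w\|\le1,|w_0|\le R\}$. The diameter of $\Theta$ is at most $3R$. Let $\theta^*\in\Theta$ be the true parameter.

**Step 1: a bounded weight.** Put $\eta=\varepsilon^2/300$, $\sigma_1^2=2\sigma^2+1$ and $B=4\eta^{-2}e^{9\sigma_1^2/16}$. For a standard normal $Z$, define
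$$A(t)=e^{-\sigma_1^2/8}\,\mathbb E\min\{e^{-(t+\sigma_1Z)/2},B\}.$$
This function is nonincreasing and lies in $[0,B]$. Since $(u-B)_+\le u^{3/2}B^{-1/2}$ for $u\ge0$,
$$0\le e^{-t/2}-A(t)\le\tfrac\eta2e^{-3t/4}.$$
For $t\ge0$ it follows that $A(-t)\ge1/2$. It also follows that $\Delta:=A(t)-e^{-t}A(-t)$ satisfies $|\Delta|\le\frac\eta2e^{-t/4}\le\eta/(1+t)$.

**Step 2: a pointwise inequality.** For real $t,t^*$, let $H=s(t^*)A(t)-s(-t^*)A(-t)$ and $r=s(t^*)-s(t)$. We claim that
$$(t^*-t)H\ge r^2-\eta. \tag{2}$$
Negating both $t$ and $t^*$ changes neither side, so assume $t\ge0$. Since $s$ is increasing and $1/4$-Lipschitz, $(t^*-t)r\ge4r^2$. Direct substitution gives two expressions for $H$:
$$H=(1+e^{-t})A(-t)\,r+s(t^*)\Delta=(1+e^t)A(t)\,r+s(-t^*)e^t\Delta.$$

- If $t^*\le t$, then $(t-t^*)s(t^*)\le\int_{-\infty}^ts\le1+t$. The first expression gives (2).
- If $t^*>t$ and $r\ge4\eta$, the first expression gives $H\ge r/2-\eta\ge r/4$, which implies (2).
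- If $t^*>t$ and $r<4\eta$, the second expression gives $(t^*-t)H\ge-\eta(t^*-t)e^{-(t^*-t)}\ge-\eta/e$. This is at least $r^2-\eta$, because $r^2\le16\eta^2\le\eta/2$.

Define $F(\theta)=\mathbb E\big[\bar X\{YA(\theta\cdot\bar X)-(1-Y)A(-\theta\cdot\bar X)\}\big]$. By (2),
$$(\theta^*-\theta)\cdot F(\theta)\ge\mathbb E\big(s(\theta\cdot\bar X)-\gamma(X)\big)^2-\eta. \tag{3}$$

**Step 3: estimating $F$.** For $\delta\in(0,1)$, make two replacements in $F$.

First, replace the leading factor $\bar X$ by the vector with entries $\sin(\delta\bar X_j)/\delta$. This changes it by at most $\delta\|\bar X\|^2$.

Second, replace $A$ by $A_\delta$, obtained by inserting the indicator of $t+\sigma_1Z\ge-1/\delta$ in its expectation. Markov's inequality gives $0\le A(t)-A_\delta(t)\le B\delta(|t|+\sigma_1)$.

Together these change $F$ by at most $CB\delta R(R+\sigma_1)$. Choose $\delta$ to make this bound equal to $\eta/(3R)$.

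The function $A_\delta$ is the convolution of the $\mathcal N(0,\sigma_1^2)$ density with a function of $L^1$ norm at most $3B/\delta$. Hence $A_\delta(t)=\int m(\omega)e^{i\omega t}d\omega$ with $|m(\omega)|\le B\delta^{-1}e^{-\sigma_1^2\omega^2/2}$. Each modified coordinate is therefore an integral of exponentials $e^{i\xi\cdot X}$ with $\|\xi\|\le|\omega|+\delta$.

Substitute $e_g(\xi,\hat X)$ for these exponentials and $Y^\#$ for $Y$, and take real parts. This preserves expectations. By Assumption 2 and Minkowski's inequality, each coordinate of the resulting estimate $\hat F$ has $L^2$ norm at most
$$CB\delta^{-2}\int e^{-\sigma_1^2\omega^2/2+\sigma^2(\omega^2+1)}d\omega\le CB\delta^{-2}e^{\sigma^2}.$$
Thus $\|\mathbb E\hat F-F\|\le\eta/(3R)$ and $\mathbb E\|\hat F\|^2\le V_0=\mathrm{poly}(d,R,1/\varepsilon)e^{C\sigma^2}$.

**Step 4: gradient steps.** Let $\theta_{j+1}$ be the projection of $\theta_j+(\eta/V_0)\hat F(\theta_j)$ onto $\Theta$, using a fresh record at each step. Run $T=\lceil9R^2V_0/\eta^2\rceil$ steps. Expanding $\|\theta_{j+1}-\theta^*\|^2$, summing over $j$ and using (3) gives
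$$\frac1T\sum_j\mathbb E\big(s(\theta_j\cdot\bar X)-\gamma(X)\big)^2\le2\eta+\frac{9R^2V_0}{2\eta T}+\frac\eta2\le3\eta.$$
By Markov's inequality, a uniformly random iterate has $L^2$ error at most $\varepsilon$ with probability at least $0.99$. A sample of size $CT$ contains $T$ records from each group with probability at least $0.99$. Finally, accepting when $\hat\gamma_g>q$ loses utility at most $\mathbb E|\hat\gamma_G-\gamma_G|\le\varepsilon$. ∎

### B.2 Proof of Proposition 1

It suffices to attain a utility loss of $C\varepsilon$ and then rescale $\varepsilon$.

Apply Lemma 1, and let $T=\hat w\cdot X+\hat w_0$ be the estimated score in a given group. Draw $V$ independently with density $K$. Split $[0,1]$ into $M=\lceil1/\varepsilon\rceil$ equal bins, and let $I$ be the midpoint of the bin that contains $s(T+\varepsilon V)$. Then
$$\mathbb E|\gamma(X)-I|\le\varepsilon+\varepsilon\,\mathbb E|V|/4+1/M\le C\varepsilon. \tag{4}$$
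A *bin rule* is a rule whose acceptance probability depends only on $(I,G)$.

**Step 1: bin rules are nearly optimal.** Let $\pi$ be exactly fair. In each group set $\pi'(I)=\mathbb E[\pi(X)\mid I]$. Then $\mathbb E\pi'=\mathbb E\pi$ and $\mathbb E[\pi'I]=\mathbb E[\pi I]$. By (4), the summaries of $\pi'$ and $\pi$ differ by $O(\varepsilon)$. For the four named criteria, we now restore exact fairness at a further cost of $O(\varepsilon)$.

For DP, TPR or FPR, let the two groups' rates under $\pi'$ be $r_1\ge r_2$. If $r_1\ge1/2$, multiply the first group's acceptance probabilities by $r_2/r_1$. Otherwise, multiply the second group's rejection probabilities by $(1-r_1)/(1-r_2)$. The rates become equal, and no probability moves by more than $2(r_1-r_2)=O(\varepsilon)$.

For EO, use the coordinates $u=(\mathrm{TPR}+\mathrm{FPR})/2$ and $y=(\mathrm{TPR}-\mathrm{FPR})/2$, so that $|y|\le\min\{u,1-u\}$. Let $\pi$ have coordinates $(u,y)$, and let $\pi'$ have coordinates $(u_g,y_g)$ in group $g$.

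Mixtures of $\pi'_g$ with the constant rules fill the triangle with vertices $(0,0)$, $(1,0)$ and $(u_g,y_g)$. This is the region between the horizontal axis and a $1$-Lipschitz function $\ell_g$. Hence $|\ell_g(u)-y|\le|u-u_g|+|y-y_g|=O(\varepsilon)$.

Let $y'$ be the median of $0$, $\ell_a(u)$ and $\ell_b(u)$. It lies between any two of these numbers. So $(u,y')$ belongs to both triangles, and $|y'-y|=O(\varepsilon)$. Utility is Lipschitz in these coordinates, which gives the claim.

**Step 2: bin probabilities can be estimated.** We use Fourier inversion for distribution functions, as in Dattner, Goldenshluger, and Juditsky (2011):
$$\mathbb P(T+\varepsilon V\le u\mid X)=\frac12-\frac1\pi\int_0^{4/\varepsilon}\hat K(\varepsilon\omega)\,\mathrm{Im}\big[e^{i\omega(\hat w_0-u)}e^{i\omega\hat w\cdot X}\big]\frac{d\omega}\omega.$$
Replace $e^{i\omega\hat w\cdot X}$ by $e_g(\omega\hat w,\hat X)$, and multiply the whole expression by $Y^\#$ or $1-Y^\#$. This gives unbiased estimates of $\mathbb P(T+\varepsilon V\le u,Y=y)$.

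Let $E_0=\min\{e^{16\sigma^2/\varepsilon^2},\Gamma\}$. Since $z-1\le z\log z$ for $z\ge1$, the conditional variance of $e_g(\omega\hat w,\hat X)$ is at most $\sigma^2\omega^2E_0$ on the range of integration. The imaginary part has conditional mean $\sin(\omega(T-u))$, so its $L^2$ norm is at most $\omega(2R+|u|+\sigma\sqrt{E_0})$. The factor $\omega$ cancels the singularity at zero.

The finite bin endpoints satisfy $|u|\le\log M$. By Chebyshev's inequality, $\mathrm{poly}(R,1+\sigma,1/\varepsilon)E_0\zeta^{-2}$ fresh records estimate $n_g$ and each group's table for $(I,Y)$ to $\ell^1$ error $\zeta$, with probability at least $0.9$. Project the estimates onto valid tables with base rate in $[\kappa,1-\kappa]$. This at most doubles the error.

**Step 3: optimization.** Take $\zeta=c\min\{\varepsilon,\tau\}$. Maximize estimated utility over the bin rules whose estimated violation is at most $\tau/2$, and report infeasibility if there are none. For the four named criteria this is a linear program, as in Hardt, Price, and Srebro (2016).

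Utility and all statistics are estimated to within $C\zeta$, uniformly over bin rules. So every feasible rule is $\tau$-fair, whatever the true profile, and every exactly fair bin rule is feasible. Step 1 now gives the utility bound.

For a general Lipschitz criterion, $\pi'$ itself is feasible when $\tau\ge C\varepsilon$. Rescaling $\varepsilon$ gives the claim for $\tau=\varepsilon$. ∎

### B.3 From hidden perturbations to unfair rules

Fix a nontrivial criterion and its statistic $\mathcal C$. For type I, choose $z^\circ\in\mathcal O$ with $\partial_p\mathcal C(z^\circ)\ne0$. For type II, $\partial_p\mathcal C$ vanishes on $\mathcal O$. Since the slices of $\mathcal O$ at fixed $\alpha$ are convex, we can then choose $z^\circ$ with $\partial_U\mathcal C(z^\circ)\ne0$.

Let $v=\log(q/(1-q))$. Both groups will have the profile $\gamma=s(t+v)$, for an affine score $t=t(x)$. The MU rule is then $\pi^*=1(t>0)$.

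The point $z^\circ=(\alpha,p,U)$ is the summary of $\pi^*$ when the score equals $t_1$ with probability $p$ and $t_2$ otherwise, where
$$s(t_1+v)=q+U/p,\qquad s(t_2+v)=(\alpha-U-qp)/(1-p).$$
By the definition of $\mathcal O$, we have $t_1>0>t_2$.

A *hidden perturbation* at scale $h\to0$ consists of a score $t$, a feature distribution $D$ and a real function $|\psi|\le1$ such that:

- **(H1)** $\mathbb E_D|t|\le Ch$, and both $\mathbb E_D\psi$ and $\mathbb E_D[\psi\gamma]$ are $o(h)$.
- **(H2, type I)** $|\mathbb E_D[\psi\pi^*]|\ge c$, and $D(|t|<\delta h)\le C\delta$ for all $\delta\in(0,1]$.
- **(H2, type II)** $|\mathbb E_D[\psi(\gamma-q)_+]|\ge ch$.

For a weight $\lambda$, a *background* is a distribution $D_0$ with $D_0(|t|<h)=o(\lambda)$ under which the summary of $\pi^*$ tends to $z^\circ$. Define the probability distributions
$$P^\pm\ \propto\ (1-\lambda)D_0+\lambda(1\pm\psi/2)D.$$
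In *world $\pm$*, the groups have equal size, group $a$ has features from $P^+$, and group $b$ has features from $P^\pm$.

**Lemma 2.** There are $\lambda_0,c_1>0$, depending only on $q$, the criterion and the constants in (H1) and (H2), with the following property. Let $\lambda\le\lambda_0$, let $h$ be small, and let $\varepsilon\le c_1\lambda h$. Let $\tau\le c_1\lambda$ for type I, or $\tau\le c_1\lambda h$ for type II. Then an algorithm that succeeds with probability $2/3$ in both worlds needs at least $c/\mathsf H^2$ records, where $\mathsf H$ is the Hellinger distance between single records in the two worlds.

*Proof.* The normalizing constants are $1+\lambda\,o(h)$, so $P^-\le4P^+$. In world $+$ the groups are identical, so $\pi^*$ is exactly fair as well as optimal.

Fix a small $\delta>0$. Suppose that $\pi$ loses utility at most $\delta^2\lambda h$ in world $+$. Then, for both groups and both signs,
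$$\int|\gamma-q|\,|\pi_g-\pi^*|\,dP^\pm\le8\delta^2\lambda h. \tag{5}$$
We have $|\gamma-q|\ge c\min\{|t|,1\}$. Splitting the integral at $|t|=h$ gives $\int|\pi_g-\pi^*|dP^\pm\le C\lambda$. For type I, splitting at $|t|=\delta h$ improves this bound to $C\delta\lambda$.

Let $z_a,z_b$ be the summaries of $\pi$ in world $-$. Both lie within $C\lambda+o(1)$ of $z^\circ$. Choose $\lambda_0$ so that, on a ball containing them, $\nabla\mathcal C$ is bounded and the chosen partial derivative is bounded away from zero. Comparing $\pi$ with $\pi^*$ by (5) and (H1) gives
$$\alpha_a-\alpha_b=\lambda\,o(h),\qquad U_a-U_b=\lambda\big(\mathbb E_D[\psi(\gamma-q)_+]+O(\delta^2h)\big)=O(\lambda h).$$

For type I we also have $p_a-p_b=\lambda(\mathbb E_D[\psi\pi^*]+O(\delta))$. The mean value theorem gives $|\mathcal C(z_a)-\mathcal C(z_b)|\ge\lambda(c-C\delta-Ch)$.

For type II, the coordinate $p$ does not contribute. The same theorem gives $|\mathcal C(z_a)-\mathcal C(z_b)|\ge\lambda h(c-C\delta^2-o(1))$.

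Take $\delta$ small, and then $c_1\le\delta^2$ small. In both cases $\pi$ is not $\tau$-fair in world $-$.

Consider the event that the algorithm outputs a rule that is $\varepsilon$-optimal for world $+$. It has probability at least $2/3$ in world $+$ and at most $1/3$ in world $-$. The total variation distance between samples of size $n$ is at most $C\sqrt n\,\mathsf H$, which proves the lemma. ∎

Below, we give the algorithm correct labels and correct features for group $a$. This can only help it, since it could add any known errors itself.

### B.4 Proof of Theorem 1

**Upper bounds.** Since $Q$ has independent rows, each indicator $1_x$ has an unbiased estimate $\hat1_x$. For a phase $f(x)=e^{i\xi(x)}$, the estimate $1+\sum_x(f(x)-1)\hat1_x$ is unbiased and has variance at most $C\|\xi\|^2$. The minimizer in (1) therefore has second moment at most $\min\{1+C\|\xi\|^2,\Lambda\}$.

Multiplying these minimizers over the $d$ attributes verifies Assumption 2 with $\sigma^2=C$ and $\Gamma=\Lambda^d$. All the upper bounds follow from Lemma 1 and Proposition 1.

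Note also that $\Lambda\ge1$. If $\Lambda=1$, an injective phase has an estimate of zero variance, so the recorded symbol determines the true value.

**Lower bounds.** Fix $\Lambda'\in(1,\Lambda)$. Constants below may depend on $\Lambda'$. For a distribution $\mu$ of full support on $\mathcal A$ and a complex vector $\nu$, write
$$\|\nu\|_\mu^2=\sum_o\frac{|(\nu Q)(o)|^2}{(\mu Q)(o)}.$$

*Step 1: a direction that $Q$ contracts.* Choose a phase $f$ whose value in (1) exceeds $\Lambda'$. By the minimax theorem, there is a distribution $\mu$ with
$$V_1:=\min_{Q\hat f=f}\sum_o(\mu Q)(o)|\hat f(o)|^2>\Lambda'.$$
Mixing in a little of the uniform distribution preserves this inequality, so we may assume that $\mu$ has full support.

The minimizer is orthogonal to $\ker Q$ in $L^2(\mu Q)$. Hence $(\mu Q)\overline{\hat f}=\nu Q$ for some complex $\nu$. Both $\|\nu\|_\mu^2$ and $\sum_x\nu(x)f(x)$ then equal $V_1$. Since $|f|\equiv1$, we get $\|\nu\|_1\ge V_1$. Rescaling to $\|\nu\|_1=1$ gives $\|\nu\|_\mu^2\le1/V_1<1/\Lambda'$.

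By continuity, we may keep $\|\nu\|_\mu^2<1/\Lambda'$ and assume that
$$\nu(x)=\rho(x)e^{2\pi ik(x)/m},$$
where $\rho$ is a distribution of full support and $k(x)\in\{0,\dots,m-1\}$. The function $k$ is not constant, since otherwise Cauchy–Schwarz would give $\|\nu\|_\mu\ge1$.

Put $\nu_z(x)=\nu(x)e^{zk(x)}$. By continuity again, there is a constant $L$ such that
$$\|\nu_z\|_\mu^2\le1/\Lambda'\qquad\text{for all complex }z\text{ with }|z|\le5/L. \tag{6}$$

*Step 2: the perturbation.* Let $S=\sum_{j\le d}k(x_j)$. Let $S_0$ be a most likely value of $S$ under $\rho^{\otimes d}$, let $P_0$ be its probability, and put $J=S-S_0$. Chebyshev's inequality gives $P_0\ge c/\sqrt d$. Hoeffding's inequality then gives $|S_0-\mathbb ES|=O(\sqrt{d\log d})$.

Set $h=c_0/\sqrt d$. For an offset $|u_0|\le1$ and a phase $\varphi$, both chosen below, define
$$t=h(J-u_0),\qquad D\ \propto\ \rho^{\otimes d}\,K(J/L)\cosh\frac{t+v}2,\qquad \psi=\cos\Big(\frac{2\pi J}m+\varphi\Big).$$
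For a small constant $c_0$ and large $d$, the profile $s(t+v)$ has $\|w\|\le1$ and $|w_0|\le\sqrt d$.

We claim that
$$D(J=0)\ge c,\qquad\mathbb E_DJ^2\le C. \tag{7}$$
To see this, consider the expectation of $(1+J^2)K(J/L)\cosh\frac{t+v}2$ under $\rho^{\otimes d}$.

- On $|J|\le\sqrt d$, the $\cosh$ is bounded and each value of $J$ has probability at most $P_0$. This part is at most $CP_0$.
- On $|J|>\sqrt d$, we have $(1+J^2)K(J/L)\le C/d$. By Hoeffding's lemma, the $\cosh$ has expectation $d^{o(1)}$. This part is $o(P_0)$.

The value $J=0$ alone contributes at least $K(0)P_0$ to the normalizer of $D$. This proves (7), and in particular $\mathbb E_D|t|\le Ch$.

*Step 3: condition (H2).* Put $a_j=D(J=j)e^{2\pi ij/m}$, computed with $u_0=0$. Changing $u_0$ multiplies each probability by $1+O(h)$, uniformly in $j$.

For type I, the sums $\sum_{j>u_0}a_j$ at $u_0=-1/2$ and $u_0=1/2$ differ by $a_0$. By (7), one of them has modulus at least $c/2$. Choose that offset, and choose $\varphi$ to rotate the sum onto the positive axis. Then $\mathbb E_D[\psi\pi^*]\ge c/2-O(h)$. Also $|t|\ge h/2$ always, so (H2) holds.

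For type II, the sums $\sum_j(j-u_0)_+a_j$ at $u_0=-1,0,1$ have second difference $a_0$. So one of them has modulus at least $c/4$. Choose $u_0$ and $\varphi$ accordingly. Since $(\gamma-q)_+=q(1-q)t_++O(t^2)$ and $\mathbb E_Dt^2=O(h^2)$, (H2) holds.

*Step 4: the records hide the perturbation.* The $\cosh$ factor cancels the denominator of the profile:
$$\gamma\cosh\frac{t+v}2=\tfrac12e^{(t+v)/2},\qquad(1-\gamma)\cosh\frac{t+v}2=\tfrac12e^{-(t+v)/2}. \tag{8}$$
Also $K(J/L)=K(0)\mathbb Ee^{i\Xi J/L}$ and $\rho^{\otimes d}e^{2\pi iS/m}=\nu^{\otimes d}$. Therefore each of the signed measures $\gamma\psi D$ and $(1-\gamma)\psi D$ is the real part of an average of measures
$$c_z\,\nu_z^{\otimes d},\qquad z=i\Xi/L\pm h/2,\qquad|c_z|\le e^{O(\sqrt d)}.$$

Let $E_1$ and $E_0$ be the images of these two signed measures under $Q^{\otimes d}$. The weighted norm is multiplicative over products. So, for large $d$, (6) and the triangle inequality give
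$$\sum_{\hat x}\frac{E_y(\hat x)^2}{(\mu Q)^{\otimes d}(\hat x)}\le e^{O(\sqrt d)}\Lambda'^{-d},\qquad y\in\{0,1\}. \tag{9}$$
By Cauchy–Schwarz, the total masses of $E_0$ and $E_1$ are exponentially small. This completes (H1).

*Step 5: the background.* Changing one attribute at a time moves $S$ from $d\min k$ to $d\max k$ in steps of at most $m$. Both endpoints are at distance $\Omega(d)$ from $S_0$. So there are feature vectors with scores within $O(h)$ of $t_1$ and of $t_2$.

Let $D_0$ give weight $1-1/d$ to the corresponding two-point distribution and weight $1/d$ to $\mu^{\otimes d}$. This is a background for $\lambda=\lambda_0$. Both worlds satisfy Assumption 1 when $\kappa$ is small enough.

Since $|t|=O(\sqrt d)$ everywhere, the component $\mu^{\otimes d}$ gives each group-$b$ record $(\hat x,y)$ a mass of at least $e^{-O(\sqrt d)}(\mu Q)^{\otimes d}(\hat x)$. Before normalization, the masses of this record in the two worlds differ by $\lambda E_y(\hat x)$. Normalization increases the Hellinger distance by at most a constant factor. Hence (9) gives
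$$\mathsf H^2\le e^{O(\sqrt d)}\Lambda'^{-d}.$$

*Step 6: conclusion.* By Lemma 2, there is a constant $c_2>0$, depending on $\Lambda'$, such that for large $d$,
$$N^{\mathtt f}(\varepsilon,\tau)\ge\Lambda'^{\,d}e^{-O(\sqrt d)}.$$
This holds whenever $\varepsilon\le c_2/\sqrt d$, with $\tau\le c_2$ for type I or $\tau\le c_2/\sqrt d$ for type II.

Letting $\Lambda'\uparrow\Lambda$ proves (iii). For (ii), fix $\Lambda'$ and apply the construction to $\min\{d,\lfloor c_2^2/\varepsilon^2\rfloor\}$ attributes. Hold the remaining attributes constant and give them weight zero. The stated ranges of $\tau$ prove (iv). ∎

### B.5 Proof of Corollary 1

(i) Estimate $f$ by $f(x)/(1-r)$ when $x$ is observed, and by $0$ otherwise. The second moment is $1/(1-r)$.

Conversely, let $f$ take both values $\pm1$, and let $\zeta$ be the estimate used on a missing value. The second moment at $x$ is $|f(x)-r\zeta|^2/(1-r)+r|\zeta|^2$. Its average over $f(x)=\pm1$ is at least $1/(1-r)$. So $\Lambda=1/(1-r)$.

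A record is complete with probability $\Lambda^{-d}$, and complete records have no measurement error. Proposition 1 with $\sigma=0$ applies to them.

(ii) Code the two values as $\pm1$. Up to a constant phase, $f(x)=\cos\xi+ix\sin\xi$. Its only unbiased estimate has squared modulus $\cos^2\xi+\sin^2\xi/(1-2r)^2$. The maximum over $\xi$ is $(1-2r)^{-2}$.

(iii) The two output distributions share a common component of some weight $r\in(0,1)$. On these two values, the process can therefore be simulated from attributes that are missing with probability $r$. Any function of a two-valued attribute is affine. So the construction in B.4 applies, after decreasing $c_0$ if necessary. ∎

### B.6 Proof of Theorem 2

The upper bounds follow from Lemma 1 and Proposition 1. For the lower bound it suffices to take $d=1$, since further coordinates can be held constant.

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and define
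$$t=x-u_0h,\qquad D(dx)\ \propto\ \phi_\sigma(x)K(x/h)\cosh\frac{t+v}2\,dx,\qquad\psi=\cos(7x/h+\varphi).$$
The function $\phi_\sigma(x)\cosh\frac{t+v}2$ is bounded uniformly for small $h$. By dominated convergence, the density of $x/h$ under $D$ tends to $K$ in $L^1((1+u^2)du)$. The convergence is also locally uniform.

Consider $\int_{u_0}^\infty K(u)e^{7iu}du$ and $\int(u-u_0)_+K(u)e^{7iu}du$ as functions of $u_0$. Neither vanishes identically, as differentiation shows. Choose $u_0$ so that the first (type I) or the second (type II) is nonzero, and choose $\varphi$ to rotate it onto the positive axis. For $h\le h_0(\sigma)$, this gives (H2) and $\mathbb E_D|t|\le Ch$, with constants independent of $\sigma$.

If $X$ and $Z$ are independent $\mathcal N(0,\sigma^2)$ variables, then $\mathbb E[e^{zX}\mid X+Z]=\exp(z(X+Z)/2+z^2\sigma^2/4)$. Consequently,
$$\big\|(e^{zx}\phi_\sigma)*\phi_\sigma\big\|_1=\exp\big(\sigma^2\{2(\mathrm{Re}\,z)^2-(\mathrm{Im}\,z)^2\}/4\big).$$

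By (8), each of $\gamma\psi D$ and $(1-\gamma)\psi D$ is the real part of an average of measures $c_ze^{zx}\phi_\sigma(x)dx$. Here $z=\pm\frac12+i(7+\Xi)/h$ and $|c_z|\le C(\sigma)/h$. Since $|\mathrm{Im}\,z|\ge3/h$, both measures have total variation norm at most $e^{-2\sigma^2/h^2}$ after the noise is added, for small $h$. This completes (H1) and gives $\mathsf H^2\le Ce^{-2\sigma^2/h^2}$.

For the background, give the score a fixed smooth density supported in two short intervals around $t_1$ and $t_2$. This replaces $z^\circ$ by a nearby point, at which the chosen partial derivative is still nonzero. Both worlds have bounded second moments. Lemma 2 with $\lambda=\lambda_0$ and $h=\varepsilon/(c_1\lambda_0)$ gives the first lower bound, including its version with constant $\tau$.

For the last claim, the derivatives of $(1\pm\psi/2)D$ of order at most $k$ are bounded by $C(k,\sigma)h^{-k-1}$. Take $\lambda=h^{k+1}$ and $\varepsilon=c_1h^{k+2}$. The densities $P^\pm$ then have bounded derivatives up to order $k$. Lemma 2 shows that $ce^{2\sigma^2/h^2}$ records are needed. ∎

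### B.7 Proof of Corollary 2

In Step 4 of B.1, use $F(\theta)=\mathbb E[Y\bar X]-\mathbb E[s(\theta\cdot\bar X)\bar X]$. Inequality (3) holds because $(t^*-t)(s(t^*)-s(t))\ge4(s(t^*)-s(t))^2$. A biased record gives an unbiased estimate of the first term, and an unlabeled record gives one of the second. Both estimates have polynomial second moments. So polynomially many samples give $\mathbb E|\hat\gamma-\gamma|\le c\varepsilon$.

Now follow B.2 with $c\varepsilon$ in place of $\varepsilon$. Estimate the table of $(I,Y)$ from the unlabeled records, using $\hat\gamma(X)$ in place of $Y$. This adds at most $2c\varepsilon$ to its $\ell^1$ error, and Steps 1 and 3 apply unchanged. ∎
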